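# Identification of Hidden Markov Order: Counting Parameters Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that chooses among models of different sizes usually charges each model for its number of parameters. How small can the charge be if the right size is to be identified in the limit? For autoregressions, Markov chains of bounded order and compact location mixtures, a constant times $\log\log n$ per parameter suffices. Extending this theory to hidden Markov models has been an open problem. We show that the extension is false.

A hidden Markov model with $k$ states on a fixed alphabet has about $k^2$ parameters. Yet on every nondegenerate i.i.d. source, its maximum log-likelihood eventually exceeds that of the truth by at least $c\,k^3\log\log n$, almost surely, and simultaneously for all $k$ between a constant and $(\log n)^{1/20}$. Hence the Hannan–Quinn criterion is inconsistent for every choice of its constant, even under a finite prior bound on the order, once that bound is large enough. Without a bound, a charge of $(\log n)^{1/20}$ per parameter is still too small. The technical tools are a lower bound on the largest likelihood ratio in an identifiable list, and a construction in which each added layer of hidden states multiplies the precision with which all parameters of a small core model can be identified.

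Keywords: identification in the limit, hidden Markov model, order estimation, minimal penalty, randomness deficiency, overfitting, sharp threshold

## I. Introduction

Sequences of sounds, words or actions are often explained by hidden states. The number of states is rarely known, and a model with more states never fits worse. The usual remedy is to subtract from the log-likelihood a charge for each free parameter. A heavy charge delays the discovery of real structure, while a light one lets the learner find structure in noise. We ask how light the charge can be when data and computation are unlimited.

### A. Background: Optimism about small penalties

In a regular model, superfluous parameters improve the log-likelihood of $n$ observations by $O(\log\log n)$ almost surely. Hannan and Quinn [2] therefore proposed a charge of $C\log\log n$ per parameter. Such a charge also works for Markov chains [3], [6]. It even works for location mixtures, whose geometry is singular, with no prior bound on the number of components [7].

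The methods of [6] and [7] were developed with hidden Markov models in view, and both papers leave that case open. Since hidden Markov models combine chains and mixtures, one may expect the same answer for them. We show that the answer is different.

### B. Preview and examples

Consider a source that imitates a fair coin, except during one episode. Coin tosses are typical for this source, since the episode changes the likelihood only by a bounded factor. With a long list of such sources, some episode will happen to match a stretch of the tosses. We show that the resulting gain in log-likelihood is about the logarithm of the number of episodes that can be told apart, provided each can occur by chance in the available time.

Parameter counting suggests that this number is $(\log n)^{O(k^2)}$. But an episode can consist of rare subepisodes, each consisting of rare subsubepisodes, and so on. Each layer costs only a constant number of states. With suitably tuned durations, each layer also multiplies the resolution of *every* parameter of the innermost model by a power of $\log n$. Order $k$ layers acting on order $k^2$ parameters give $(\log n)^{ck^3}$ distinguishable episodes.

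## II. The formal framework

We share a viewpoint with Vitányi and Chater [1]. They treat a model class as a list of measures and judge each entry $\mu$ by its randomness deficiency $\log(1/\mu(x))-K(x)$, where $K$ is prefix complexity. For the true measure this quantity stays bounded. Thus a rival can improve on the truth by little more than the cost of naming it, which for a list of $N$ rivals is $\log N$.

On this view, overfitting is governed by the length of a list and not by a dimension. We prove a bound in the converse direction: if the entries of a list can be identified from data, then typical data let the list collect nearly all of $\log N$. Our rivals resemble the "black swan" measures of [1], which agree with the truth apart from one exceptional event.

### A. Preliminaries

Logarithms are natural. Fix an alphabet of $m\ge2$ letters. A *hidden Markov model* with $k$ states consists of an initial distribution, a transition matrix, and an emission distribution for each state. These are unrestricted. The transitions and emissions have
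$$d_k=k(k+m-2)$$
free parameters. The *order* of a source is the least number of states that generates it.

Let $L_k(n)$ be the maximum log-likelihood of $x_1\ldots x_n$ over models with $k$ states. The *penalized estimator* maximizes $L_k(n)-\mathrm{pen}(n,k)$, either over all $k$ or over $k\le k_{\max}$. It is *consistent* if, almost surely, it outputs the order for all but finitely many $n$.

Throughout, the data come from an i.i.d. source $P$ that is *nondegenerate*: at least two letters have positive probability. Its order is 1. Put
$$\Lambda_k(n)=L_k(n)-\log P(x_1\ldots x_n).$$

### B. Related work

For Markov chains, Finesso [3] proved consistency of a $\log\log n$ charge per parameter under a prior bound on the order. Csiszár and Shields [4] removed the bound for the Bayesian information criterion (BIC), whose charge is $\frac12\log n$. They and Csiszár [5] raised the question whether $\log\log n$ suffices without a bound. Van Handel [6] allowed a bound growing like $\log n$. Gassiat and van Handel [7] needed no bound for compact location mixtures.

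For hidden Markov models, coding arguments give consistency with penalties heavier than BIC [8], [9], [10]. A nonparametric estimator is given in [11]. Consistency of BIC for nested families under regularity assumptions is studied in [12], [13].

In the other direction, Hartigan [14] showed that the likelihood ratio of an overfitted mixture can diverge, and Gassiat and Keribin [15] proved divergence for two hidden states against one. The law of the iterated logarithm gives a gain of order $\log\log n$ infinitely often. We know of no earlier lower bound for hidden Markov models that exceeds every multiple of $d_k\log\log n$.

Several ingredients of our proof are borrowed. The tuning of durations uses the moment equation of Cramér and Kesten [16]. The derivative of relative entropy in Gaussian noise is the identity of Guo, Shamai and Verdú [17]. Fractional moments are used in a similar way for hierarchical pinning models [18], and overlaps of two copies of a hidden signal are standard in proofs of sharp detection thresholds [19].

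### C. Results

Section III constructs a long identifiable list of small models (Theorem 1). Section IV turns such a list into overfitting (Theorem 2). Section V gives the consequences for order identification (Corollary 1). The proofs of the theorems are in the Appendix.

## III. Long identifiable lists

We first group letters into tokens, using von Neumann's pairing device. Split the alphabet into two classes of positive probability and read the data in pairs. Call a pair $0$ if its classes are (first, second), $1$ if they are (second, first), and $\#$ otherwise. The symbols $0$ and $1$ have the same probability $\lambda>0$. A *token* is a string of pairs up to and including the next $\#$. Under $P$ the tokens are i.i.d. and have finite mean length. We also write $P$ for their law.

Given $j\ge20$, let $J=2^b$ be the largest power of two not exceeding $j$. Let $\theta$ be a real matrix indexed by $\{0,1\}^b\times\{0,1\}^b$, with zero row sums and Euclidean norm one. Put $f_\theta=\lambda^{-b}\theta(v,v')$ on tokens that begin with the symbols $vv'$, and $f_\theta=0$ on other tokens. Then
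$$E_Pf_\theta=0,\qquad E_Pf_\theta f_{\theta'}=\langle\theta,\theta'\rangle. \tag{1}$$

**Definition 1.** A *token chain* with parameter $\theta$ is a finite Markov chain, with a fixed initial state, that emits one token per step. Its *plain* states emit according to $P$. Its single *core* state emits according to $(1+\eta f_\theta)P$, where $\eta\max|f_\theta|\le\frac12$.

Its *window law* $R_\theta$ on $3T$ tokens is defined as follows. Choose independently a uniform position in the first third and a uniform position in the last third. Run the chain strictly between them, and use $P$ elsewhere.

**Theorem 1 (Identification of a Long List).** *Let the integer $H$ be sufficiently large, depending only on $P$, and let $20\le j\le H^{1/10}$. There are an integer $T\le e^{H^2/2}$ and a list of token chains with $j$ plain states, indexed by a finite set $\Theta$, such that:*

1. $\log|\Theta|\ge (j^3\log H)/150$;
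2. *there are disjoint events $E_\theta$ with $R_\theta(E_\theta)\ge0.9$ for all $\theta\in\Theta$;*
3. $R_\theta\{\log(R_\theta/P)\le H^2\}\ge0.9$ *for all $\theta\in\Theta$.*

The intuition is as follows. We give each entry $\theta$ its own test, which examines the data only in the direction $f_\theta$. If the data come from $\theta'$, then by (1) this test sees its own signal with the amplitude multiplied by $\langle\theta,\theta'\rangle$. We arrange that the signal is detectable at full amplitude, but undetectable once the amplitude falls by a fraction $H^{-j/8}/2$. The tests then separate all points of a very fine packing of a sphere whose dimension is of order $j^2$.

The sharp threshold comes from the layers. An episode becomes visible only after its subepisodes have supplied evidence of order $H$. Almost all of this evidence pays for the improbability of starting the episode, and at most about $H^{2/3}$ is passed to the next layer. Small relative changes in the evidence are therefore magnified at every layer.

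## IV. Overfitting

The next lemma is the converse announced in Section II.

**Lemma 1.** *Let $R_\theta\ll P$, for $\theta$ in a finite set $\Theta$, be probability measures, and let $h\ge30$ be an integer. Suppose there are disjoint events $E_\theta$ with $R_\theta(E_\theta)\ge0.9$, and that $R_\theta\{R_\theta/P\le e^h\}\ge0.9$. Then for some $y\le h$,*
$$P\Big\{\max_\theta R_\theta/P\ge e^y\Big\}\ge\frac{|\Theta|e^{-y}}{6h}.$$

*Proof.* Since $R_\theta\{R_\theta/P<e^{-2}\}\le e^{-2}$, the part of $E_\theta$ on which $e^{-2}\le R_\theta/P\le e^h$ has $R_\theta$-probability at least $\frac12$. Hence for some integer $y\in[-2,h]$,
$$\sum_\theta R_\theta\big(E_\theta\cap\{e^y\le R_\theta/P<e^{y+1}\}\big)\ge\frac{|\Theta|}{2(h+3)}.$$
These events are disjoint, and $P\ge e^{-y-1}R_\theta$ on each. Finally, $2e(h+3)\le6h$. ∎

**Theorem 2 (Cubic Overfitting).** *Let $P$ be a nondegenerate i.i.d. source. Almost surely, for all sufficiently large $n$ and all $k$ with $960\le k\le(\log n)^{1/20}$,*
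$$\Lambda_k(n)\ge10^{-8}\,k^3\log\log n.$$

In outline, Lemma 1 says that among roughly $e^y/|\Theta|$ windows there is one on which some entry has likelihood ratio at least $e^y$. A model that waits for this window pays the logarithm of the number of windows. Its net gain is about $\log|\Theta|$.

The theorem does not rely on zero parameters, since by continuity the supremum over strictly positive parameters is also $L_k(n)$. Fixing the initial distribution to be uniform changes $L_k(n)$ by at most $\log k$.

## V. Order identification

**Corollary 1.** *Let $P$ be any nondegenerate i.i.d. source. In each of the following cases, almost surely, the true order fails to maximize the penalized likelihood for all sufficiently large $n$.*

1. *The penalty is $f(k)\log\log n$, and some permitted order $k\ge960$ satisfies $f(k)-f(1)+2m<10^{-8}k^3$.*
2. *The penalty is $Cd_k\log\log n$ for any constant $C$, and $k_{\max}$ is infinite or sufficiently large in terms of $C$ and $m$.*
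3. *The penalty is $d_k\,\omega(n)$ with $0\le\omega(n)\le(\log n)^{1/20}$, and there is no prior bound.*

*Proof.* Let $n_a$ count the occurrences of letter $a$. Relative entropy is at most chi-square divergence. So the law of the iterated logarithm gives, eventually almost surely,
$$\Lambda_1(n)\le\sum_{a:P(a)>0}\frac{(n_a-nP(a))^2}{nP(a)}\le2m\log\log n.$$
Case 1 now follows from Theorem 2. Case 2 follows from case 1, because $d_k=O(k^2)$. For case 3 take $k=\lfloor(\log n)^{1/20}\rfloor$. Its penalty is $O(k^3)$, whereas $L_k(n)-L_1(n)\ge(10^{-8}k^3-2m)\log\log n$. ∎

**Example.** Toss a fair coin and charge $C\log\log n$ per parameter, with $C$ large. A learner choosing among Markov chains of bounded order eventually reports independence, whatever the bound [3]. A learner choosing among hidden Markov models, with a large enough bound, eventually reports hidden structure and never withdraws the claim.

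## VI. Conclusion

The rule of a constant times $\log\log n$ per parameter does not extend to hidden Markov models. A consistent penalty of the form $f(k)\log\log n$ must have $f$ at least cubic, although the dimension is quadratic. If the penalty is proportional to the dimension and the order is unbounded, then every charge bounded by a power of $\log\log n$ fails. This answers the hidden Markov form of the question of [4]–[7] in the negative.

We have proved lower bounds only. We do not claim that the exponents $3$ and $1/20$ are optimal, and the constants are far from practical sample sizes. The construction uses very small transition probabilities, so it does not apply when these are bounded below. It does not contradict consistency of BIC.

## Appendix

Throughout, $20\le j\le H^{1/10}$. Inequalities are asserted for $H$ above a threshold that depends only on $P$. The letters $c,C$ denote positive absolute constants.

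### A. Standard inequalities

For $1\le\alpha\le2$ we have $|1+x|^\alpha\le1+\alpha x+2|x|^\alpha$. For independent centered variables, the von Bahr–Esseen inequality [20] states that
$$E\Big|\sum X_i\Big|^\alpha\le2\sum E|X_i|^\alpha.$$

By the Berry–Esseen theorem, the distribution function of a standardized sum of $n$ i.i.d. variables, with variance $\sigma^2$ and absolute value at most $M$, is within $CM/(\sigma\sqrt n)$ of the standard normal one.

Total variation distance is at most the square root of relative entropy. For every event $E$,
$$R(E)\log(1/P(E))\le \mathrm{KL}(R\|P)+\log2. \tag{2}$$

### B. A Gaussian cascade

Put
$$q=e^{-H},\qquad g=\frac1{30j^2},\qquad s_i=(j+2-i)g,\qquad\alpha_i=1+s_i\quad(0\le i\le j+1).$$
Thus $g\le s_i\le1/(10j)$ and $1/g\le30H^{1/5}$.

A block of level 0, or *leaf*, carries a standard Brownian motion $G$ and the weight
$$w_0(t)=\exp(qG(t)-q^2t/2),\qquad0\le t\le1.$$
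Given $w_{i-1}$, define $\beta_i\in(0,1)$ by
$$E\big[((1-\beta_i)w_{i-1}(1))^{\alpha_i}\big]=1, \tag{3}$$
and put
$$\ell_i=\lceil H^2/\beta_i\rceil,\qquad K_i=\lceil1/(q\beta_i)\rceil,\qquad a_i=q/K_i.$$
We use (3) for $1\le i\le j+1$, and omit the index $i$ when it is clear.

For $1\le i\le j$, a block of level $i$ consists of $K$ independent blocks of level $i-1$, with weights $w_{i-1,\nu}$. Let $I$ range over the nonempty intervals in $\{2,\ldots,K-1\}$ of length at most $\ell$. Define
$$p_I=a\beta(1-\beta)^{|I|},\qquad q'=\sum_Ip_I\le q,\qquad w_I=\prod_{\nu\in I}w_{i-1,\nu},$$
$$V=\sum_Ip_Iw_I,\qquad w_i=1-q'+V.$$

This weight is a likelihood ratio. An *active* block activates its subblocks in $I$ with probability $p_I$, and activates none with probability $1-q'$. Active leaves have drift $q$. Expectations below are taken without drift.

Each $w_i(t)$ is a multi-affine function of the leaf weights, with nonnegative coefficients. It is therefore a mean-one martingale in $t$, with all moments finite. Write $\omega_\nu=(1-\beta)w_{i-1,\nu}$. By (3) and Jensen's inequality, $\|\omega_\nu\|_{\alpha_i}\le1$ for all $t\le1$. We also have
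$$V=a\beta\sum_I\prod_{\nu\in I}\omega_\nu,\qquad \frac{q^2}2\le\frac a\beta\le q^2,\qquad a\beta\ell^2\le4q^2H^4,\qquad \frac1{2qH^2}\le\frac K\ell\le\frac2{qH^2}. \tag{4}$$

**Lemma 2.** *Put $Q_i=H^{13i}$ and $r_i=q^{1+2s_i}$. For $0\le i\le j$ and all $t\le1$,*
$$E[w_i^{\alpha_i};\,w_i>2]\le Q_i\beta_{i+1},\qquad\beta_{i+1}\le q. \tag{5}$$
*For $1\le i\le j$,*
$$H^5r_i\le Q_i\beta_{i+1}. \tag{6}$$

*Proof.* We have $\beta_1=1-e^{-s_1q^2/2}\in[gq^2/4,\,q]$. Also $E[w_0^{\alpha_0};w_0>2]\le4E(w_0-1)^4=O(q^4)$. This proves (5) for $i=0$.

Let $i\ge1$ and assume (5) for $i-1$. Write $\alpha=\alpha_i$, $s=s_i$ and $\alpha'=\alpha_{i+1}=\alpha-g$.

*Upper bound.* Group the intervals by their left endpoints, in consecutive runs of $\ell$ endpoints. Each group contributes to $V$ a variable of $L^\alpha$ norm at most $a\beta\ell^2$. Groups of the same parity are independent. Since $w_i-1=V-EV$, the von Bahr–Esseen inequality and (4) give
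$$E|w_i-1|^\alpha\le C(K/\ell)(4q^2H^4)^\alpha\le H^3r_i.$$
Hence $E[w_i^\alpha;w_i>2]\le4H^3r_i$ and
$$\beta_{i+1}\le Ew_i(1)^\alpha-1\le2H^3r_i\le q.$$
So (5) will follow from (6).

*Lower bound.* Take $t=1$. Let $\phi(y)=y^{\alpha'}-1-\alpha'(y-1)$ for $y\ge1$, and $\phi(y)=0$ for $0\le y\le1$. This function is increasing, convex and superadditive. The ratio $\phi(y)/y^{\alpha'}$ increases and $\phi(2)\ge g/4$. Thus $\phi(y)\ge gy^{\alpha'}/16$ for $y\ge2$.

There are at least $1/(3qH^2)$ disjoint segments of length $\ell$ in $\{2,\ldots,K-1\}$. Let $Y$ be the contribution to $V$ of the intervals inside one segment. Then
$$Ew_i^{\alpha'}-1\ge E\phi(V)\ge\frac{E\phi(Y)}{3qH^2}. \tag{7}$$

Put $n_0=\lfloor g/\beta\rfloor\ge g/(2\beta)$. Skip the first $n_0$ positions of the segment, and let $\Pi_n$ be the product of the next $n$ variables $\omega_\nu$. Let $\tau$ be the first $n$ with $\Pi_n\ge A:=H^2/q^2$.

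On the event $\tau\le\ell/2$, let $X_-$ be the average, over $1\le n\le n_0$, of the product of the $n$ variables immediately before this stretch. Define $X_+$ in the same way after the stretch. They are independent of each other and of the stopped product, and
$$Y\ge a\beta n_0^2X_-\Pi_\tau X_+.$$

Each $X=X_\pm$ has $1-g\le EX\le1$ and $EX^\alpha\le1$. Hölder's inequality gives $EX\le(E\sqrt X)^{s/(s+1/2)}$, so $E\sqrt X\ge(1-g)^{1/g}\ge\frac14$. By Cauchy–Schwarz, $X\ge1/64$ with probability at least $1/64$. If both $X_\pm\ge1/64$, then (4) gives $Y\ge q^2\Pi_\tau/H\ge2$. Therefore
$$E\phi(Y)\ge cg\,(q^2/H)^{\alpha'}\,\widetilde E[\Pi_\tau^{-g};\,\tau\le\ell/2], \tag{8}$$
where the tilde means that the law of each $\omega_\nu$ is tilted by $\omega_\nu^\alpha$. By (3) this is a probability law.

Since $\widetilde E\omega^{-s}=1-\beta$,
$$\widetilde P(\tau>\ell/2)\le A^s(1-\beta)^{\lfloor\ell/2\rfloor}\le\tfrac14.$$
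Define $W$ by $W^g=8H^2Q_{i-1}$. By the induction hypothesis, the tilted probability that any of $\ell$ variables exceeds $W$ is at most $\ell W^{-g}Q_{i-1}\beta\le\frac14$. So the tilted expectation in (8) is at least $\frac12(AW)^{-g}$, and
$$E\phi(Y)\ge \frac{q^{2\alpha}}{H^4Q_{i-1}}.$$
Finally, $1-(1+x)^{-1/\alpha'}\ge x/4$ for $0\le x\le1$. With (7) this gives $\beta_{i+1}\ge r_i/(12H^6Q_{i-1})$, which implies (6). ∎

**Lemma 3 (Sharp threshold).** *Put $D(t)=E[w_j(t)\log w_j(t)]$, $\rho=E(\sqrt{w_j(1)}-1)^2$ and $\Delta=H^{-j/8}/2$. Then*
$$\beta_{j+1}\le CQ_j\rho,\qquad D(1)\le CH^{2/3}\rho,\qquad D(t)\le\rho\,e^{-H^{0.4}}\quad(t\le1-\Delta).$$

*Proof.* Put $B=H^{2/3}$ and $\zeta=e^{-H^{0.45}}$. We have $\log w\le(2/g)w^{g/2}$ and $gB\ge H^{7/15}/30$. So (5) gives
$$E[w_i^{\alpha_{i+1}}\log w_i;\ w_i>e^B]\le(2/g)e^{-gB/2}Q_i\beta_{i+1}\le\zeta Q_i\beta_{i+1}. \tag{9}$$

*The first two bounds.* Let $w=w_j(1)$ and $\psi(w)=w^{1+g}-1-(1+g)(w-1)$. Then $\beta_{j+1}\le E\psi(w)$. Take $W^g=2Q_j$. By (5), the event $w>W$ contributes at most $\beta_{j+1}/2$ to this expectation. Elsewhere $\psi(w)\le CW^g(\sqrt w-1)^2$. This proves the first bound.

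For the second, $w\log w-w+1\le CB(\sqrt w-1)^2$ when $w\le e^B$. By (9), the rest contributes at most $\zeta Q_j\beta_{j+1}\le\rho$.

*The derivative.* In a block of level $i$ put
$$V_\nu=\sum_{I\ni\nu}p_Iw_I,\qquad\pi_\nu=\frac{V_\nu}{w_i}=\frac{\partial\log w_i}{\partial\log w_{i-1,\nu}}.$$
Define $F_0=q^2$ and $F_i=\sum_\nu\pi_\nu^2F_{i-1,\nu}$. By the chain rule, $w_j$ has quadratic variation $w_j^2F_j\,dt$. Itô's formula gives
$$D'(t)=\tfrac12E[w_jF_j]. \tag{10}$$

*The gain from one level.* Put $u_0=q^2$, and $u_i=\log\big(w_i^2/(2w_i-1)\big)$ for $i\ge1$. At every level,
$$u_i\ge0,\qquad E[w_i^2e^{-u_i}]\le1. \tag{11}$$
Fix $i\ge1$. For a set $S$ of subblocks write $u(S)=\sum_{\nu\in S}u_{i-1,\nu}$. Expanding the squares gives
$$\sum_\nu V_\nu^2u_{i-1,\nu}=\sum_{I,I'}p_Ip_{I'}w_Iw_{I'}\,u(I\cap I').$$
For $x\ge0$ we have $x\ge\frac H2(1-e^{H/2-x})$. Hence
$$V^2\le\frac2H\sum_\nu V_\nu^2u_{i-1,\nu}+Z,\qquad Z=e^{H/2}\sum_{I,I'}p_Ip_{I'}w_Iw_{I'}e^{-u(I\cap I')}. \tag{12}$$
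By independence and (11), $EZ\le e^{H/2}q^2=q^{3/2}$.

Let $z=(w_i-1)^2/w_i^2$. Then $u_i=-\log(1-z)$ and $z\le(V^2+q^2)/w_i^2$. If $w_i\le2$, then $z\le\frac14$ and $u_i\le2z$. If $w_i>2$, then $z\ge\frac14$ and $u_i\le\log w_i$. In both cases
$$u_i\le4Bz+\mathbf 1\{w_i>e^B\}\log w_i.$$
Put $\kappa=8B/H\le H^{-1/4}$. By (12) and induction,
$$u_i\le\kappa^iF_i+\xi_i, \tag{13}$$
where $\xi_0=0$ and
$$\xi_i=\sum_\nu\pi_\nu^2\xi_{i-1,\nu}+\frac{4B(Z+q^2)}{w_i^2}+\mathbf 1\{w_i>e^B\}\log w_i. \tag{14}$$

*The error.* Let $\delta_i=\sup_{t\le1}E[w_i^{\alpha_{i+1}}\xi_i]/\beta_{i+1}$. We bound the contributions of the three terms of (14) to the expectation.

Since $V_\nu\le w_i$ and $w_i\ge\frac12$, we have $w_i^{\alpha_{i+1}}\pi_\nu^2\le2V_\nu^{\alpha_i}$. Now $V_\nu$ is $a\beta\omega_\nu$ times a sum of at most $\ell^2$ products. These products are independent of subblock $\nu$ and have $L^{\alpha_i}$ norm at most one. So by (4) and (6), the first term contributes at most
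$$2K(a\beta\ell^2)^{\alpha_i}\beta\,\delta_{i-1}\le H^5r_i\delta_{i-1}\le Q_i\beta_{i+1}\delta_{i-1}.$$
The second contributes at most $16Bq^{3/2}\le\zeta r_i\le\zeta Q_i\beta_{i+1}$. The third is bounded by (9).

Thus $\delta_i\le Q_i(\delta_{i-1}+2\zeta)$, and
$$\delta_j\le2jQ_j^{\,j}\zeta\le\exp\big(-H^{0.45}+CH^{0.2}\log H\big).$$

*The third bound.* For $w=w_j$ we have $w\log w-w+1\le4wu_j$. Indeed, if $w\le2$, the left side is at most $w^2z\le2wu_j$. If $w>2$, then $\log w\le u_j+\log2\le4u_j$. So (10) and (13) give
$$D(t)\le8\kappa^jD'(t)+8\delta_j\beta_{j+1}.$$
Integrating, for $t\le1-\Delta$,
$$D(t)\le D(1)e^{-\Delta/(8\kappa^j)}+8\delta_j\beta_{j+1}.$$
Here $\Delta/(8\kappa^j)\ge H^{j/8}/16\ge H$. The first two bounds of the lemma and the bound on $\delta_j$ now give the third. ∎

### C. From the cascade to a chain

Put $T_0=\lceil e^{14jH}\rceil$, $\eta=q/\sqrt{T_0}$ and $T_i=K_iT_{i-1}$. Since $|f_\theta|\le\lambda^{-b}\le e^H$, this $\eta$ is admissible. Divide the token positions into consecutive blocks of length $T_i$ at level $i$.

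Let $U_0^\theta$ be the law of $T_0$ core tokens. Under $U_i^\theta$, with probability $p_I$ the subblocks in $I$ are drawn independently from $U_{i-1}^\theta$ and the others from $P$. With the remaining probability the whole block is drawn from $P$.

A small chain cannot keep track of block boundaries. We show that it need not.

The chain $\mathcal C_0$ has only the core state. The chain $\mathcal C_i$ adds a plain state $i$, in which it starts. Each position independently carries a *start mark* with probability $a_i/T_{i-1}$, and independently a *stop mark* with probability $1-(1-\beta_i)^{1/T_{i-1}}$. A start mark met in state $i$ launches a fresh run of $\mathcal C_{i-1}$ at the next position. The run ends just before the next stop mark, where the chain is again in state $i$. Thus $\mathcal C_i$ is a token chain with $i$ plain states.

Put $N=\lceil2H/\rho\rceil\le3H/\rho$ and $T=NT_j$.

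**Lemma 4.** *Let $S$ be an interval of positions that meets at most $3N$ blocks of level $j$. The following two laws, both equal to $P$ elsewhere, are within $e^{-H/2}$ in total variation: a run of $\mathcal C_j$ on $S$, and independent draws from $U_j^\theta$ on the level-$j$ blocks contained in $S$.*

*Proof.* Put $N_i=\ell_{i+1}+2$ for $i<j$, and $N_j=3N$. Let $\varepsilon_i$ be the largest corresponding distance at level $i$, over intervals meeting at most $N_i$ blocks.

At level 0 the laws differ on at most two partial blocks. On each, the chi-square divergence is at most $e^{q^2}-1$. Hence $\varepsilon_0\le2q$.

Let $i\ge1$. The partial blocks contain a start mark with probability at most $2q$. For a full block entered in state $i$, consider the following outcomes.

- There is no start mark. This has probability at least $1-q$.
- For an interval $I$, there is exactly one start mark, and it lies in the subblock before $I$. There is no stop mark in that subblock or in $I$, and there is one in the subblock after $I$. This has probability at least $a(1-q)(1-\beta)^{|I|+1}\beta\ge(1-2q)p_I$.

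After either outcome, the next block is entered in state $i$. In the second, the run of $\mathcal C_{i-1}$ contains exactly the subblocks in $I$ and meets at most $N_{i-1}$ subblocks.

Summing the $p_I$ gives
$$q'\ge q\big(1-(\ell+2)/K-\beta-e^{-H^2}\big)\ge q(1-5qH^2).$$
So the outcome can be coupled with the choice made by $U_i^\theta$, with failure probability at most $7q^2H^2$ per block. The expected number of matched runs is at most $N_iq$, and the runs are independent given the marks. Therefore
$$\varepsilon_i\le2q+7N_iq^2H^2+N_iq\,\varepsilon_{i-1}.$$

By (6) and the first bound of Lemma 3, $N_iq\le M:=Q_j^2e^{H/(5j)}$ for $1\le i\le j$. Hence
$$\varepsilon_j\le9(j+1)H^2qM^j\le\exp\big(-\tfrac45H+Cj^2\log H\big)\le e^{-H/2}.\qquad∎$$

The lower bounds on $\beta_i$ also give $K_i\le q^{-4}$, and $N\le M/q\le q^{-2}$. So a window of $3T$ tokens has at most $e^{5jH}$ leaves, and $T\le e^{20jH}\le e^{H^2/2}$.

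### D. Proofs of the theorems

*Proof of Theorem 1.* We use the chains $\mathcal C_j$.

*The list.* The admissible $\theta$ form the unit sphere of a space of dimension $J(J-1)$. Take a maximal set with $|\langle\theta,\theta'\rangle|\le1-\Delta$ for distinct members. The balls of radius $\sqrt{2\Delta}=H^{-j/16}$ around the points $\pm\theta$ cover the sphere. Projecting onto a hyperplane and comparing volumes shows that the set has at least $\frac12H^{j(J^2-J-1)/16}$ members. Retain this many, rounded down. Since $j/2<J\le j$,
$$\frac{j^3\log H}{150}\le\log|\Theta|\le H^{0.3}\log H. \tag{15}$$
This proves item 1.

*Gaussian replacement.* Let $\bar R_\theta$ be obtained from $R_\theta$ by the replacement in Lemma 4. The two laws are within $e^{-H/2}$. Under $\bar R_\theta$, a random set of leaves is active, and the law of this set does not depend on $\theta$. Given the set, the leaves are independent.

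For each leaf define
$$G^\theta=\frac q2+\frac1q\sum_{\text{tokens of the leaf}}\log(1+\eta f_\theta).$$
The density of $U_0^\theta$ with respect to $P$ is then exactly $\exp(qG^\theta-q^2/2)$.

Suppose the leaf is active with parameter $\theta'$, and put $\gamma=\langle\theta,\theta'\rangle$. By (1) and Taylor's formula, each summand has mean $\eta^2(\gamma-\frac12)+O(\eta^3e^{3H})$ and variance $\eta^2(1+O(\eta e^{3H}))$. Its absolute value is at most $2\eta e^H$. By Berry–Esseen, the distribution function of $G^\theta$ is within $Ce^{3H}/\sqrt{T_0}$ of that of $\mathcal N(\gamma q,1)$. For an inactive leaf the same holds with $\gamma=0$.

Consider an event that is increasing in each of the variables $G^\theta$. Its one-variable sections are half-lines, so we may replace the leaves by Gaussians one at a time. The total error is at most $e^{5jH}Ce^{3H}/\sqrt{T_0}\le e^{-H}$. We conclude:

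$(*)$ *The $R_{\theta'}$-probability of such an event is within $2e^{-H/2}$ of its probability in the Gaussian model whose active leaves have mean $\gamma q$.*

*Identification.* Let $A_\theta$ be the event that the product of the densities $U_j^\theta/P$ over the middle $N$ blocks is at least 1. This product is $\prod w_j(1)$ evaluated at $G(1)=G^\theta$, so $(*)$ applies. The middle blocks are always active.

In the Gaussian model with $\gamma=1$, the complement of $A_\theta$ has probability at most
$$\big(E\sqrt{w_j(1)}\big)^N=(1-\rho/2)^N\le e^{-H}.$$
With $\gamma=0$, the same bound holds for $A_\theta$ itself.

If $|\gamma|\le1-\Delta$, the relative entropy of the middle blocks from the model with $\gamma=0$ is $ND(\gamma^2)$. By Lemma 3 this is at most $3He^{-H^{0.4}}$. Consequently, for distinct $\theta,\theta'\in\Theta$,
$$R_\theta(A_\theta^c)\le e^{-H^{1/3}},\qquad R_{\theta'}(A_\theta)\le e^{-H^{1/3}}.$$
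The events $E_\theta=A_\theta\setminus\bigcup_{\theta'\ne\theta}A_{\theta'}$ are disjoint. By (15), $R_\theta(E_\theta)\ge1-|\Theta|e^{-H^{1/3}}\ge0.9$. This proves item 2.

*The likelihood ratio.* The density $\bar R_\theta/P$ is increasing in the $G^\theta$. It is the same function of them as the density of the Gaussian window with $\gamma=1$. By convexity, that window has relative entropy at most $3ND(1)\le CH^{5/3}$ from the window with $\gamma=0$.

By (2), its density exceeds $e^{H^2-1}$ with probability $O(H^{-1/3})$. By $(*)$, the same bound holds for $R_\theta\{\bar R_\theta/P>e^{H^2-1}\}$. The total variation bound also gives $R_\theta\{R_\theta/\bar R_\theta>e\}\le2e^{-H/2}$. Together these prove item 3. ∎

*Proof of Theorem 2.*

*Counting states.* A token chain with $j+2$ plain states can be realized by a hidden Markov model with at most $48j$ states. To see this, first build an automaton whose transitions emit one of the four pairs of classes. A plain state needs one node, and transitions of the token chain are made on emitting $\#$.

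The core follows $P$ while recording the first $b$ symbols $v$ in a binary tree with $2J-1$ nodes. If the token has not ended, it then chooses each continuation $v'\in\{0,1\}^b$ with probability $\lambda^b(1+\eta\lambda^{-b}\theta(v,v'))$. It emits $v'$ while remembering only the unemitted suffix, and finishes the token according to $P$. This needs at most $J$ further nodes.

Because the row sums of $\theta$ vanish, the remaining probability is exactly the $P$-probability that $\#$ occurs among the next $b$ symbols. That case is generated with a counter of at most $b$ nodes. The total is at most $j+2+3J+b\le6j$ nodes.

Now take as hidden states the triples consisting of the node reached, the pair of classes, and the position within the pair. Each emits a letter from $P$ conditioned on the indicated class. This multiplies the count by 8.

*A favorable window.* Fix $H$ and $j$. Apply Lemma 1, with $h=H^2$, to the list of Theorem 1. It gives $y\le H^2$ such that
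$$p:=P\Big\{\max_\theta R_\theta/P\ge e^y\Big\}\ge\frac{|\Theta|e^{-y}}{6H^2}.$$
Put $N_*=\lceil H/p\rceil\le2H/p$, and cut the token sequence into windows of length $3T$. With probability at least $1-e^{-H}$, one of the first $N_*$ windows has $R_\theta/P\ge e^y$ for some $\theta$. By Borel–Cantelli, almost surely this happens for all large $H$ and all admissible $j$.

These windows contain $3TN_*\le e^{2H^2}$ tokens. By the strong law of large numbers, for all large $H$ they lie within the first $e^{3H^2}$ letters.

*The rival model.* Add two plain states to $\mathcal C_j$. The first is the initial state, and launches $\mathcal C_j$ with probability $1/(3TN_*)$ per token. The second is absorbing, and is entered from $\mathcal C_j$ with probability $1/T$ per token. Call the resulting measure $\mu_\theta$.

Within the favorable window, each of the $T^2$ pairs of endpoints in Definition 1 has prior probability at least $c/(N_*T^2)$. Outside that window, the corresponding hidden paths emit according to $P$. Summing over these paths gives, for every $n\ge e^{3H^2}$,
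$$\frac{\mu_\theta(x_1\ldots x_n)}{P(x_1\ldots x_n)}\ge\frac{c\,e^y}{N_*}\ge\frac{c\,|\Theta|}{12H^3}.$$
Since $j\ge20$, it follows that
$$\Lambda_{48j}(n)\ge\frac{j^3\log H}{150}-4\log H\ge\frac{j^3\log H}{200}.$$

Finally, let $n$ be large and $960\le k\le(\log n)^{1/20}$. Take $H=\lfloor\sqrt{(\log n)/3}\rfloor$ and $j=\lfloor k/48\rfloor$. Then $20\le j\le H^{1/10}$, $j\ge k/51$, and $\log H\ge\frac13\log\log n$. As $\Lambda_k$ is nondecreasing in $k$,
$$\Lambda_k(n)\ge\frac{k^3\log\log n}{600\cdot51^3}\ge10^{-8}k^3\log\log n.\qquad∎$$
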